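# On the Oracle Complexity of Nonconvex Finite-Sum SVGD in the Population Limit

Claude

*Autonomous unpublished manuscript*

## 1 Setup

$$F=\frac1n\sum_{i=1}^n f_i,\qquad \pi\propto e^{-F}\ \text{ on }\mathbb R^d,\qquad \mathrm{KL}(\mu):=\mathrm{KL}(\mu|\pi),$$

$$\xi_i(x)=k(x,\cdot)\nabla f_i(x)-\nabla_1k(x,\cdot),\qquad g_i(\mu)=\int\xi_i\,d\mu,\qquad g=\frac1n\sum_{i=1}^n g_i,\qquad \mathrm{KSD}(\mu)=\|g(\mu)\|.$$

Norms $\|\cdot\|$ and inner products refer to the space $H$ of vector fields whose coordinates lie in the reproducing kernel Hilbert space of $k$. For regular $\mu$, the field $g(\mu)$ is the Stein gradient $S_\mu\nabla\log(\mu/\pi)$. Stein variational gradient descent (SVGD; Liu and Wang, 2016) pushes $\mu$ forward by $I-\gamma g(\mu)$.

We work in the population limit. A *call* is one exact evaluation of one $g_i$ at one measure. We count the calls needed to produce a measure with $\mathrm{KSD}\le\varepsilon$, starting from $\mu_{\rm in}$ with $\mathrm{KL}(\mu_{\rm in})\le\Delta$, where $\Delta\ge1$. The bound $\Delta$ and the constants below are known.

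**(A1)** The positive semidefinite kernel $k$ is $C^2$, with $k(x,x)\le B^2$ and $\operatorname{tr}\nabla^2_{1,2}k(x,x)\le B^2$.

**(A2)** Each $f_i$ is $C^1$, and $F(y)\le F(x)+\nabla F(x)\cdot(y-x)+\frac L2|y-x|^2$ for all $x,y$.

**(A3)** We are given a measurable function $W$ and constants $a,b>0$ such that
$$\frac1n\sum_{i=1}^n\|\xi_i(x)\|^2\le W(x),\qquad \int e^{W/b}\,d\pi\le e^{a/b}.$$

By the reproducing property, each $v\in H$ is $C^1$, with $|v(x)|\le B\|v\|$ and $\|\nabla v(x)\|_{\rm HS}\le B\|v\|$. Moreover,
$$\langle\xi_i(x),v\rangle=\nabla f_i(x)\cdot v(x)-\operatorname{div}v(x),\qquad \|\xi_i(x)\|\le B(1+|\nabla f_i(x)|).$$
The Donsker–Varadhan inequality gives
$$\mathrm{KSD}(\mu)^2\le\int W\,d\mu\le a+b\,\mathrm{KL}(\mu).\tag{1}$$

Assumption (A3) holds in the following two cases.

- Suppose $|\nabla f_i(x)|\le G(1+|x-x_0|)$ and $\int e^{c|x-x_0|^2}d\pi\le M$ for some $c>0$. Take $W=2B^2\big((1+G)^2+G^2|x-x_0|^2\big)$, $b=2B^2G^2/c$ and $a=2B^2(1+G)^2+b\log M$. This covers Lipschitz component gradients under Talagrand's inequality $T_1$.
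- Suppose $|\nabla f_i|\le G$. Take $W\equiv a=B^2(1+G)^2$ and any $b$. Here $\pi$ may have heavy tails.

**Result and earlier work.** Sun (*On Nonconvex SVGD*, 2021) combined SVGD with the PAGE estimator of Li, Bao, Zhang and Richtárik (2021). His main theorem is a Lyapunov inequality under smoothness, $T_1$ and bounded kernel derivatives up to order four, which falls under the first case above. With batch size one and refresh probability $1/n$, his step size is of order $n^{-1/2}$. Summing his inequality then gives the second row of the table.

The first row follows from Korba, Salim, Arbel, Luise and Gretton (arXiv:2006.09797) and from Salim, Sun and Richtárik (arXiv:2106.03076). Liu, Ghosh, Lu and Nowicki (arXiv:2612.41400) recently proved it for the averaged iterate without any condition like (A3). We know of no earlier bound with a better power of $\varepsilon$ for this class of kernels and targets.

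| Method | Calls, with the other constants fixed |
|---|---|
| SVGD | $O(n\,\varepsilon^{-2})$ |
| SVGD with PAGE | $O(n+\sqrt n\,\varepsilon^{-2})$ |
| **Theorem 2**, under (A1)–(A3), in expectation | $\tilde O\big(n+(n/\varepsilon)^{2/3}\big)$ |
| **Theorem 3**, for span methods and $n\varepsilon^2<1/400$ | $\Omega\big(n+(n/\varepsilon)^{2/3}\big)$ |

Even for $n=1$, the discrepancy after $Q$ calls improves from $O(Q^{-1/2})$ to $\tilde O(Q^{-3/2})$. Span methods are defined in Section 5 and include all three methods in the table. The lower bound is a worst case over kernels and dimensions.

These results concern calls only. Our method outputs a mixture of transported measures. Between calls it applies many transport maps and computes integrals involving $W$ and the densities of its own iterates. We make no claim about running time or finitely many particles.

## 2 LACE

We call the method LACE, for *learned, anchored control-variate estimator*. Measures of finite KL are identified with their Lebesgue densities. Fix a number of epochs $K\ge2$ and set
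$$R=2a+10b\Delta+2b\log K,\qquad \gamma=\frac1{20R},\qquad \Omega=\{W\le R\},\qquad \mu_0=\mu_{\rm in}(\cdot\,|\,\Omega).$$
By (1) and Markov's inequality, $\mu_{\rm in}(\Omega)\ge\frac12$. Write
$$q(u,w)=(\sqrt u-\sqrt w)^2,\qquad \mathsf h^2(\mu,\nu)=\int q(\mu,\nu)\,dx,\qquad \mathrm{tail}(\nu)=\frac1R\int_{\Omega^c}W\,d\nu .$$

We use two operations, neither of which needs a call. The *geometric step* applies one map a geometrically distributed number of times:
$$\mathcal G_v\beta=\sum_{l\ge0}\frac{h}{(1+h)^{l+1}}\,\big((I+hv)^{\circ l}\big)_\#\beta,\qquad \frac1h=1+2B\|v\|+K\Big(1+\frac L2\Big)B^2\|v\|^2 .$$
The *reset* returns escaped mass to $\mu_0$:
$$P\nu=\nu\mathbf 1_\Omega+\nu(\Omega^c)\,\mu_0 .$$

The remaining parameters are an epoch length $m$, a probability $p\in(0,1]$, an integer $J\ge0$ and a threshold $\tau\in(0,\infty]$. Put $T=Km$, $\alpha_j=2^{-j}$ and $A=\sum_{j=0}^J\alpha_j\in[1,2)$. The method maintains:

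- anchors $\mu_s^0,\dots,\mu_s^J$, all equal to $\mu_0$ at $s=0$, of which $\mu_s:=\mu_s^0$ is the snapshot;
- a momentum $z_t\in H$, with $z_0=0$;
- finite-rank operators $M_{t,i}:L^2(\mathbb R^d\times(0,\infty))\to H$, with $M_{0,i}=0$ and average $\bar M_t=\frac1n\sum_iM_{t,i}$.

Epoch $s=0,\dots,K-1$ begins with the $n$ calls $g_i(\mu_s)$. For each $t\in I_s=\{sm,\dots,sm+m-1\}$ it performs three steps.

**Move.** Set
$$v_t=z_t-\gamma g(\mu_s),\qquad \nu_t=\mathcal G_{v_t}\Big(\frac1A\sum_{j=0}^J\alpha_j\mu_s^j\Big),$$
$$D_t=\sum_{j=0}^J\alpha_j\mathsf h^2(\nu_t,\mu_s^j)+\mathrm{tail}(\nu_t),\qquad \theta_t=\min\Big\{1,\frac\tau{D_t}\Big\},\qquad \rho_t=\mu_s+\theta_t(\nu_t-\mu_s).$$
We take $\theta_t=1$ if $D_t=0$.

**Estimate.** With $\vee$ denoting the pointwise maximum and $0/0=0$, define
$$\psi_t(x,y)=\frac{\rho_t(x)-\mu_s(x)}{(\rho_t\vee\mu_s)(x)}\,\mathbf 1\{y<(\rho_t\vee\mu_s)(x)\},\qquad r_{t,i}=g_i(\rho_t)-g_i(\mu_s)-M_{t,i}\psi_t .$$
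Draw $i_t$ uniformly, toss an independent coin, and set
$$G_t=\begin{cases}\theta_tg(\mu_s)+\bar M_t\psi_t+r_{t,i_t}/p&\text{with probability }p,\\[2pt] \theta_tg(\mu_s)+\bar M_t\psi_t&\text{with probability }1-p,\end{cases}\qquad z_{t+1}=z_t-\gamma G_t .$$
The first case costs one call, and we say that $i_t$ is *sampled* at time $t$. The second case costs no call.

**Learn.** If $i$ is sampled at time $t$, set
$$M_{t+1,i}=M_{t,i}+\frac1{4\tau}\,r_{t,i}\,\langle\psi_t,\cdot\rangle_{L^2}.$$
All other operators are unchanged.

The update at the end of an epoch and the final output are
$$\mu_{s+1}^j=\mu_s^j+\frac{\alpha_j}m\sum_{t\in I_s}\theta_t\,(P\nu_t-\mu_s^j),\qquad\qquad \bar\nu=\frac{\sum_{t<T}\theta_t\nu_t}{\sum_{t<T}\theta_t}.\tag{2}$$
Every anchor is a probability measure concentrated on $\Omega$.

The *basic setting* is $m=n$, $p=1$, $J=0$, $\tau=\infty$. In it $\theta_t=1$ and $M_{t,i}=0$, so no densities need to be evaluated.

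**Origin of the ingredients.** Snapshots come from SVRG (Johnson and Zhang, 2013). Paying for the variance with a Bregman gap to the snapshot is the mechanism of Katyusha (Allen-Zhu, 2017). Extrapolating with the snapshot gradient appears in Alacaoglu and Malitsky (2022). Letting an online learner choose the direction of a step of random length is due to Cutkosky, Mehta and Orabona (2023), and Zhang and Cutkosky (2024) use exponential lengths.

The closest work in technique is that of Karmarkar, O'Carroll and Sidford (arXiv:2601.02347). They solve bounded matrix games with $\tilde O(\varepsilon^{-2/3})$ matrix–vector products. From them we take the ideas of learning a model by rank-one updates, limiting the movement of each step, and using several proximal centres so that the model stays useful. Their method multiplies by a matrix and by its transpose. Here the transpose would evaluate $\langle\xi_i(x),v\rangle$ at every $x$, which a call does not provide. Lemma 1 replaces that operation by transport. We must also handle unbounded $\xi_i$ and randomly sampled components.

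## 3 Main Proof

We use the following standard facts. The function $q$ is jointly convex, and $u\le2w+2q(u,w)$. The quantity $\mathsf h^2$ does not increase under Markov kernels, and
$$\mathsf h^2(\mu,\nu)\le\mathrm{KL}(\mu|\nu),\qquad \int|\mu-\nu|\,dx\le2\,\mathsf h(\mu,\nu).$$
Finally, a finite mixture $\nu=\sum_jw_j\beta_j$ satisfies
$$\mathrm{KL}(\nu)+\sum_jw_j\mathrm{KL}(\beta_j|\nu)=\sum_jw_j\mathrm{KL}(\beta_j).\tag{3}$$

The first lemma has the form of a strong convexity inequality, although $F$ is not convex.

**Lemma 1.** *Let $\beta=\sum_jw_j\beta_j$ be a finite mixture of measures of finite KL, and let $v\in H$. Then $\nu=\mathcal G_v\beta$ has finite KL, and*
$$\mathrm{KL}(\nu)+\sum_jw_j\mathrm{KL}(\beta_j|\nu)\le\sum_jw_j\mathrm{KL}(\beta_j)+\langle g(\nu),v\rangle+\frac1K .$$

**Proof 1.** Let $\phi=I+hv$. Since $\|h\nabla v\|_{\rm HS}\le\frac12$, the map $\phi$ is a $C^1$ diffeomorphism. The power series of the logarithm gives
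$$\log\det\nabla\phi\ge h\operatorname{div}v-h^2\|\nabla v\|_{\rm HS}^2.$$
For any $\rho$ of finite KL, a change of variables, (A2) and the choice of $h$ give
$$\begin{aligned}\mathrm{KL}(\phi_\#\rho)&=\mathrm{KL}(\rho)+\int\big(F\circ\phi-F-\log\det\nabla\phi\big)\,d\rho\\&\le\mathrm{KL}(\rho)+h\langle g(\rho),v\rangle+h^2\Big(1+\frac L2\Big)B^2\|v\|^2\\&\le\mathrm{KL}(\rho)+h\Big(\langle g(\rho),v\rangle+\frac1K\Big).\end{aligned}\tag{4}$$
This is the usual one-step estimate of the SVGD papers cited in Section 1.

Let $y_l=1+\mathrm{KL}((\phi^{\circ l})_\#\beta)$. By (1) and (4), $y_{l+1}\le y_l+c\sqrt{y_l}$ with $c$ independent of $l$. Hence $\sqrt{y_l}\le\sqrt{y_0}+cl/2$. The weights in $\mathcal G_v$ decay geometrically, so convexity gives $\mathrm{KL}(\nu)<\infty$.

Shifting the geometric series shows that
$$\nu=\frac h{1+h}\sum_jw_j\beta_j+\frac1{1+h}\,\phi_\#\nu .$$
Apply (3) to this mixture and drop the term $\mathrm{KL}(\phi_\#\nu|\nu)\ge0$:
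$$(1+h)\,\mathrm{KL}(\nu)+h\sum_jw_j\mathrm{KL}(\beta_j|\nu)\le h\sum_jw_j\mathrm{KL}(\beta_j)+\mathrm{KL}(\phi_\#\nu).$$
Bound the last term by (4), subtract $\mathrm{KL}(\nu)$ and divide by $h$. ∎

**Lemma 2.** *We have $\mathrm{KL}(\mu_0)\le4\Delta$. For every $\nu$ of finite KL,*
$$\mathrm{KL}(P\nu)\le\mathrm{KL}(\nu)-\mathrm{tail}(\nu)+\frac1K .$$

**Proof 2.** Apply (3) to the decomposition of $\mu_{\rm in}$ over $\Omega$ and $\Omega^c$. This gives $\mu_{\rm in}(\Omega)\,\mathrm{KL}(\mu_0)\le\Delta+\log2$, which implies the first claim.

Let $\eta=\nu(\Omega^c)$, so that $\eta\le\mathrm{tail}(\nu)$. Convexity and $-(1-\eta)\log(1-\eta)\le\eta$ give
$$\mathrm{KL}(P\nu)\le\int_\Omega\log\frac\nu\pi\,d\nu+\eta+4\Delta\,\mathrm{tail}(\nu).$$
Now use $y\log y\ge y(1+w)-e^w$ with $y=\nu/\pi$ and $w=W/(2b)$:
$$\int_{\Omega^c}\log\frac\nu\pi\,d\nu\ge\eta+\frac R{2b}\,\mathrm{tail}(\nu)-\int_{\Omega^c}e^{W/(2b)}d\pi .$$
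By (A3), the last integral is at most $e^{-R/(2b)}e^{a/b}\le1/K$. Since $R/(2b)\ge4\Delta+1$, the two displays give the second claim. ∎

**Lemma 3.** *If $\mu(\Omega)=1$ and both $\mu$ and $\nu$ have finite KL, then*
$$\|g(\nu)-g(\mu)\|^2\le\frac1n\sum_i\|g_i(\nu)-g_i(\mu)\|^2\le5R\big(\mathsf h^2(\nu,\mu)+\mathrm{tail}(\nu)\big).$$

**Proof 3.** The first inequality is Jensen's. By Minkowski's inequality, the square root of the middle term is at most
$$\int\sqrt W\,|\nu-\mu|\,dx\le2\sqrt R\;\mathsf h(\nu,\mu)+\sqrt{R\,\mathrm{tail}(\nu)} .$$
The Cauchy–Schwarz inequality finishes the proof. ∎

By Lemmas 1 and 2, every measure built by the method has finite KL. A run has finitely many possible outcomes, so all expectations below are finite.

Let $\mathbf E_t$ denote expectation given the draws before time $t$. The quantities $v_t,\nu_t,\theta_t,\rho_t$ and $r_{t,i}$ are determined by those draws. Since $g$ is affine in the measure,
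$$\mathbf E_tG_t=\theta_tg(\nu_t),\qquad \mathbf E_t\|G_t-\theta_tg(\nu_t)\|^2\le\sigma_t^2:=\frac1{pn}\sum_i\|r_{t,i}\|^2 .\tag{5}$$

## 4 Key Inequality

**Theorem 1.** *Assume (A1)–(A3), and let*
$$\Phi_s=\sum_{j=0}^J\mathrm{KL}(\mu_s^j)+\frac A{2\gamma m}\|z_{sm}\|^2 .$$
*For every choice of $m,p,J,\tau$ and every $s<K$,*
$$\mathbf E\Phi_{s+1}\le\mathbf E\Phi_s-\frac1{2m}\sum_{t\in I_s}\mathbf E\Big[\theta_t\big(\gamma\,\mathrm{KSD}(\mu_s)^2+D_t\big)\Big]+\frac\gamma m\sum_{t\in I_s}\mathbf E\sigma_t^2+\frac4K .$$

**Proof 4.** Fix $t\in I_s$. Add Lemma 1, with $w_j=\alpha_j/A$, to Lemma 2 and multiply by $A$. Since $1\le A\le2$ and KL dominates $\mathsf h^2$,
$$\sum_j\alpha_j\big(\mathrm{KL}(P\nu_t)-\mathrm{KL}(\mu_s^j)\big)\le A\langle g(\nu_t),v_t\rangle-D_t+\frac4K .$$
By (2) and convexity,
$$\sum_j\big(\mathrm{KL}(\mu_{s+1}^j)-\mathrm{KL}(\mu_s^j)\big)\le\frac1m\sum_{t\in I_s}\theta_t\big(A\langle g(\nu_t),v_t\rangle-D_t\big)+\frac4K .\tag{6}$$

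Next, (5) and $\theta_t^2\le\theta_t$ give
$$\mathbf E_t\|z_{t+1}\|^2\le\|z_t\|^2-2\gamma\theta_t\langle g(\nu_t),z_t\rangle+\gamma^2\theta_t\|g(\nu_t)\|^2+\gamma^2\sigma_t^2 .$$
Substitute $z_t=v_t+\gamma g(\mu_s)$ and complete the square:
$$\theta_t\langle g(\nu_t),v_t\rangle\le\frac{\|z_t\|^2-\mathbf E_t\|z_{t+1}\|^2}{2\gamma}+\frac{\gamma\theta_t}2\Big(\|g(\nu_t)-g(\mu_s)\|^2-\|g(\mu_s)\|^2\Big)+\frac\gamma2\sigma_t^2 .$$
By Lemma 3, $\frac{A\gamma}2\|g(\nu_t)-g(\mu_s)\|^2\le5\gamma RD_t=D_t/4$. Insert these bounds into (6) and take expectations. The momentum terms telescope, and the theorem follows. ∎

Put
$$\Lambda=4(J+2)\Delta,\qquad S=\sum_{t<T}\mathbf E\sigma_t^2.$$
Lemma 2 gives $\Phi_0+4\le\Lambda$. Summing Theorem 1 over the epochs therefore gives
$$\frac1\gamma\,\mathbf E\|z_T\|^2+\mathbf E\sum_{t<T}\theta_tD_t\le2m\Lambda+2\gamma S .\tag{7}$$

It remains to bound $S$. We first show that all snapshots lie below one function of controlled mass. The operators $M_{t,i}$ then have to learn little more than the restriction of $\xi_i$ to the region under its graph.

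**Lemma 4.** *Suppose $2^J\ge K$ and $\tau<\infty$. On every run, the function $\omega=\max_{s\le K}\mu_s$ satisfies*
$$\int\omega\,dx\le6+(2J+11)K\tau .$$

**Proof 5.** Write $y_t=P\nu_t$ and define, pointwise in $x$,
$$Z_j=\frac{\alpha_j}m\sum_{s<K}\sum_{t\in I_s}\theta_t\,q(y_t,\mu_s^j).$$
The Markov kernel $P$ fixes each anchor, so $\mathsf h^2(y_t,\mu_s^j)\le\mathsf h^2(\nu_t,\mu_s^j)$. Since $\theta_tD_t\le\tau$,
$$\sum_{j=0}^J\int Z_j\,dx\le\frac1m\sum_{t<T}\theta_tD_t\le K\tau .\tag{8}$$

Let $1\le j\le J$. Because $\alpha_{j-1}=2\alpha_j\le1$, the update (2) expresses a pair of neighbouring anchors as a convex combination:
$$\big(\mu_{s+1}^{j-1},\mu_{s+1}^j\big)=\Big(1-\frac{2\alpha_j}m\sum_{t\in I_s}\theta_t\Big)\big(\mu_s^{j-1},\mu_s^j\big)+\frac{\alpha_j}m\sum_{t\in I_s}\theta_t\Big[(y_t,y_t)+(y_t,\mu_s^j)\Big].$$
Joint convexity of $q$ and $q(y_t,y_t)=0$ give
$$q(\mu_{s+1}^{j-1},\mu_{s+1}^j)\le q(\mu_s^{j-1},\mu_s^j)+\frac{\alpha_j}m\sum_{t\in I_s}\theta_t\,q(y_t,\mu_s^j).$$
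The anchors coincide at $s=0$, so $q(\mu_s^{j-1},\mu_s^j)\le Z_j$ for every $s\le K$.

For the slowest anchor, $y_t-\mu_s^J\le\mu_s^J+2q(y_t,\mu_s^J)$ gives
$$\mu_{s+1}^J\le(1+\alpha_J)\mu_s^J+\frac{2\alpha_J}m\sum_{t\in I_s}\theta_t\,q(y_t,\mu_s^J).$$
Since $\alpha_JK\le1$, it follows that $\mu_s^J\le e\,(\mu_0+2Z_J)$.

By the triangle inequality, $\sqrt{\mu_s}\le\sqrt{\mu_s^J}+\sum_{j=1}^J\sqrt{Z_j}$. Squaring gives
$$\omega\le6\mu_0+11Z_J+2J\sum_{j=1}^JZ_j .$$
Integrate and use (8). ∎

**Lemma 5.** *Suppose $2^J\ge K$, $6\le K\tau<\infty$ and $pm=n$. Then*
$$S\le\frac{52\,(J+2)\,nRK\tau^2}{p^2}.$$

**Proof 6.** Throughout, $s$ denotes the epoch containing $t$. We have $(u-w)^2/(u\vee w)\le4q(u,w)$. Together with convexity of $q$, this gives
$$\|\psi_t\|_{L^2}^2=\int\frac{(\rho_t-\mu_s)^2}{\rho_t\vee\mu_s}\,dx\le4\,\mathsf h^2(\rho_t,\mu_s)\le4\theta_tD_t\le4\tau .\tag{9}$$

Fix a complete run, and let $\mathcal T_i$ be the set of times at which $i$ is sampled. Define
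$$\omega_i=2\omega+\sum_{t\in\mathcal T_i}(\rho_t-2\mu_s)_+,\qquad \Xi_i\psi=\int_{\mathbb R^d}\int_0^{\omega_i(x)}\xi_i(x)\,\psi(x,y)\,dy\,dx .$$
The operator $\Xi_i$ is used only in the analysis. It satisfies $\|\Xi_i\|_{\rm HS}^2=\int\|\xi_i\|^2\omega_i\,dx<\infty$.

For $t\in\mathcal T_i$ we have $\omega_i\ge\rho_t\vee\mu_s$. Hence $\Xi_i\psi_t=g_i(\rho_t)-g_i(\mu_s)$, and $(\Xi_i-M_{t,i})\psi_t=r_{t,i}$. We now use the classical potential argument for least-mean-squares updates (Cesa-Bianchi, Long and Warmuth, 1996). By (9),
$$\begin{aligned}\|\Xi_i-M_{t+1,i}\|_{\rm HS}^2&=\|\Xi_i-M_{t,i}\|_{\rm HS}^2-\frac{\|r_{t,i}\|^2}{2\tau}+\frac{\|r_{t,i}\|^2\,\|\psi_t\|_{L^2}^2}{16\tau^2}\\&\le\|\Xi_i-M_{t,i}\|_{\rm HS}^2-\frac{\|r_{t,i}\|^2}{4\tau}.\end{aligned}$$
This holds on every run, so it does not matter that $\Xi_i$ depends on later draws. Given the past, $i$ is sampled at time $t$ with probability $p/n$. Therefore
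$$p^2S=\mathbf E\sum_i\sum_{t\in\mathcal T_i}\|r_{t,i}\|^2\le4\tau\,\mathbf E\sum_i\int\|\xi_i\|^2\omega_i\,dx .\tag{10}$$

We bound the two parts of $\omega_i$ separately. Since $\omega$ vanishes outside $\Omega$, Lemma 4 and $K\tau\ge6$ give
$$\sum_i\int\|\xi_i\|^2\,2\omega\,dx\le2nR\,(2J+12)K\tau .$$
For the second part, note that $(\rho_t-2\mu_s)_+\le\theta_t(\nu_t-2\mu_s)_+$. The right side is at most $2\theta_tq(\nu_t,\mu_s)$ on $\Omega$, and equals $\theta_t\nu_t$ outside $\Omega$. Thus
$$\int W(\rho_t-2\mu_s)_+\,dx\le2R\,\theta_tD_t\le2R\tau.$$
Using the sampling probability $p/n$ again,
$$\mathbf E\sum_i\sum_{t\in\mathcal T_i}\int\|\xi_i\|^2(\rho_t-2\mu_s)_+\,dx\le pT\cdot2R\tau=2nRK\tau .$$
So (10) yields $p^2S\le4(4J+26)\,nRK\tau^2\le52(J+2)\,nRK\tau^2$. ∎

Let $J_K=\lceil\log_2K\rceil$. If $K\ge10800\,(J_K+2)^2\Delta$, we define the *full setting* by
$$J=J_K,\qquad \tau=\frac{32\Lambda}K,\qquad N=\Big\lfloor\frac K{2700\,(J+2)\Lambda}\Big\rfloor\ge1,\qquad p=\frac1N,\qquad m=nN .$$
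Numerical constants have not been optimized.

**Theorem 2.** *Assume (A1)–(A3). In either setting, a run makes $2nK$ calls in expectation.*

*(a) In the basic setting,*
$$\mathbf E\,\mathrm{KSD}(\bar\nu)^2\le\frac{1600\,R\Delta}{nK^2}.$$

*(b) Use the full setting when it is defined, and the basic setting otherwise. With probability at least $\frac12$,*
$$\mathrm{KSD}(\bar\nu)^2\le\frac{C\,(J_K+2)^3R\Delta^2}{nK^3},\qquad C=3\cdot10^8 .\tag{11}$$

*(c) Given $\varepsilon>0$, take the least $K\ge2$ for which the right side of (11) is at most $\varepsilon^2$. Repeat the run in (b), computing $\mathrm{KSD}(\bar\nu)$ each time, until $\mathrm{KSD}(\bar\nu)\le\varepsilon$. This procedure stops almost surely, and its expected number of calls is*
$$O\Big(n+\big((a+b\Delta)\Delta^2\big)^{1/3}\Big(\frac n\varepsilon\Big)^{2/3}\log^{4/3}(2+\kappa)\Big),\qquad \kappa=\Big(\frac{(a+b\Delta)\Delta^2}{n\varepsilon^2}\Big)^{1/3}.$$
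*The implied constant is absolute.*

**Proof 7.** The snapshots cost $nK$ calls, and the inner steps cost $pT=nK$ calls in expectation.

We first show that $\gamma S\le m\Lambda$ in both settings. In the basic setting, Lemma 3 gives $\gamma\sigma_t^2\le D_t/4$. Then (7) gives $\gamma S\le\frac14(2m\Lambda+2\gamma S)$, which rearranges to the claim. In the full setting, Lemma 5 gives
$$\gamma S\le\frac{52\cdot32^2}{20}\cdot\frac{(J+2)\Lambda N}K\cdot m\Lambda\le m\Lambda .$$
So in both settings (7) becomes
$$\frac1\gamma\,\mathbf E\|z_T\|^2+\mathbf E\sum_{t<T}\theta_tD_t\le4m\Lambda .\tag{12}$$

Let $\Theta=\sum_{t<T}\theta_t$. Since $g$ is affine,
$$\Theta\,g(\bar\nu)=-\frac{z_T}\gamma-\sum_{t<T}\big(G_t-\theta_tg(\nu_t)\big).$$
By (5), the last sum is a martingale with second moment at most $S$. Hence
$$\mathbf E\big[\Theta^2\,\mathrm{KSD}(\bar\nu)^2\big]\le\frac{8m\Lambda}\gamma+2S\le200\,Rm\Lambda .\tag{13}$$

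(a) In the basic setting, $\Theta=nK$, $m=n$ and $\Lambda=8\Delta$. Substitute these values into (13).

(b) If the full setting is not defined, then $K<10800(J_K+2)^2\Delta$, and (11) follows from (a) and Markov's inequality.

In the full setting, $\theta_t<1$ implies $\theta_tD_t=\tau$. By (12), the expected number of such times is at most $4m\Lambda/\tau=T/8$. Therefore $\Theta\ge T/2$ with probability at least $\frac34$. By (13), $\Theta^2\mathrm{KSD}(\bar\nu)^2\le800Rm\Lambda$ with probability at least $\frac34$. When both events occur,
$$\mathrm{KSD}(\bar\nu)^2\le\frac{3200\,R\Lambda}{nNK^2}\le\frac{3200\cdot5400\,(J+2)R\Lambda^2}{nK^3},$$
where we used $\lfloor x\rfloor\ge x/2$ for $x\ge1$. Substituting $\Lambda=4(J+2)\Delta$ gives (11).

(c) We have $R\le(a+b\Delta)(10+2\log K)$. So the right side of (11) is at most $C'\varepsilon^2\kappa^3K^{-3}\log^4K$ for an absolute constant $C'$. It follows that $K=O\big(1+\kappa\log^{4/3}(2+\kappa)\big)$. Computing $\mathrm{KSD}(\bar\nu)$ takes $n$ calls. The trials are independent, and each succeeds with probability at least $\frac12$. By Wald's identity, the expected number of calls is at most $2(2nK+n)$. ∎

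Since $\kappa\log^{4/3}(2+\kappa)=O(1+\kappa^3)$, the count in (c) is $O(n+\varepsilon^{-2})$ for fixed $a,b,\Delta$. Its order therefore never exceeds that of SVGD with PAGE.

## 5 Lower Bound

A *span method* keeps a collection of measures of finite KL, initially $\{\mu_{\rm in}\}$, and finally outputs one of them. It may:

- call any $g_i$ at a measure in the collection;
- push a measure forward by $I+v$, where $v$ lies in the linear span of the answers received so far;
- form countable mixtures;
- condition a measure on a sublevel set of $W$.

Its choices may depend arbitrarily on the answers, on internal randomness, and on $k$, $W$, $\mu_{\rm in}$ and even $F$. The individual $f_i$ are accessible only through calls.

Some restriction of this kind is needed for a meaningful count. For the Gaussian kernel, one exact answer $g_i(\mu)$ at a positive density determines $\nabla f_i$ by deconvolution.

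The construction uses Nesterov's quadratic chain. The idea of splitting a chain among the components of a finite sum appears in Woodworth and Srebro (2016).

**Theorem 3.** *Let $n\varepsilon^2<1/400$ and $k\equiv1$. There are a dimension $d$, Gaussian measures $\pi$ and $\mu_{\rm in}$, a function $W$, and a finite family of decompositions $F=\frac1n\sum_if_i$ with the following properties.*

*Each decomposition satisfies the assumptions of Section 1 with $B=L=a=b=\Delta=1$. Any span method that reaches $\mathrm{KSD}\le\varepsilon$ with probability at least $\frac12$ on every decomposition makes at least*
$$\frac1{1000}\Big(\frac n\varepsilon\Big)^{2/3}$$
*calls in expectation on one of them.*

In this range $(n/\varepsilon)^{2/3}\ge n$. Thus Theorem 2(c) is optimal in $n$ and $\varepsilon$ among span methods, up to its logarithmic factor. We do not claim optimality in $\Delta$, or for each individual kernel.

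**Proof 8.** *The instances.* Let $d$ be the largest integer with $50nd^3\varepsilon^2<1$, so that $d\ge2$. Put
$$\lambda=\frac1{100nd},\qquad c=\sqrt{2\lambda/d},\qquad u_j=x_j-x_{j+1}\quad(1\le j\le d,\ \ x_{d+1}=0).$$
The $u_j$ are linear coordinates on $\mathbb R^d$, and $x_1=\sum_ju_j$. For $o\in\{1,\dots,n\}^d$, set
$$f_i=\frac{n\lambda}2\sum_{j:\,o_j=i}u_j^2-cx_1,\qquad\text{so that}\qquad F=\sum_{j=1}^d\Big(\frac\lambda2u_j^2-cu_j\Big).$$
Under $\pi$ the $u_j$ are independent $\mathcal N(c/\lambda,1/\lambda)$. Let them be independent $\mathcal N(0,1/\lambda)$ under $\mu_{\rm in}$. Then $\mathrm{KL}(\mu_{\rm in})=dc^2/(2\lambda)=1$. The map $x\mapsto u$ has norm at most $2$, so $\nabla^2F\preceq4\lambda I\preceq I$.

For $k\equiv1$ we have $H=\mathbb R^d$ and $\xi_i=\nabla f_i$. Hence
$$\frac1n\sum_i|\xi_i|^2\le W:=2c^2+8n\lambda^2|u|^2 .$$
Under $\pi$ we can write $u_j=c/\lambda+\zeta_j/\sqrt\lambda$ with $\zeta$ standard Gaussian. This gives $W\le(0.36+0.16|\zeta|^2)/d$, and so
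$$\int e^W\,d\pi\le e^{0.36}\,(1-0.32/d)^{-d/2}\le e.$$
All the assumptions therefore hold, and $F$, $W$ and $\mu_{\rm in}$ do not depend on $o$.

*An invariant.* Define a level $l$, initially $1$. While $l<d$, it increases by one whenever the component $o_l$ is called. Let $e_1,\dots,e_d$ be the standard basis, and put $e_{d+1}=0$. We claim that at level $l$:

1. all answers received lie in $V_l=\operatorname{span}(e_1,\dots,e_l)$;
2. all measures in the collection are invariant under $u_j\mapsto-u_j$ for each $j>l$.

Both statements hold initially. A translation by an element of $V_l$ does not change $u_j$ for $j>l$, so it preserves the second statement. Mixing also preserves it, and so does conditioning on a sublevel set of $W$. For any measure $\mu$ with this symmetry,
$$g_i(\mu)=-ce_1+n\lambda\sum_{j\le l:\ o_j=i}\Big(\int u_j\,d\mu\Big)(e_j-e_{j+1}).\tag{14}$$
This lies in $V_l$ unless $l<d$ and $i=o_l$, in which case it lies in $V_{l+1}$. The claim follows by induction.

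If $l<d$, then (14) gives $g(\mu)\cdot(e_1+\dots+e_{l+1})=-c$. Hence
$$\mathrm{KSD}(\mu)\ge\frac c{\sqrt d}=(50nd^3)^{-1/2}>\varepsilon .$$
So a successful run must reach level $d$.

*Counting calls.* Choose $o$ uniformly at random. By (14), all answers received before the call that leaves level $l$ are determined by $o_1,\dots,o_{l-1}$ and the internal randomness. Given these, the method tries a fixed sequence of indices at level $l$ until it hits the independent uniform index $o_l$.

Call a level *short* if it is reached and then left after at most $n/16$ calls. Each level $l<d$ is short with probability at most $\frac1{16}$. By Markov's inequality, the probability that at least half of these $d-1$ levels are short is at most $\frac18$.

Therefore, with probability at least $\frac38$, the method succeeds and fewer than half of the levels are short. On this event it makes at least $n(d-1)/32$ calls. Since $3(d-1)\ge d+1\ge(50n\varepsilon^2)^{-1/3}$, the expected number of calls is at least
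$$\frac{3n(d-1)}{256}\ge\frac n{256\,(50n\varepsilon^2)^{1/3}}\ge\frac1{1000}\Big(\frac n\varepsilon\Big)^{2/3}.$$
This is an average over $o$, so the same bound holds for some $o$. ∎
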